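# Sharp bias bounds for nonnegative kernels on compact simple Lie groups and their application to crystallographic texture analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the rotation group, the sharp constant in the second order $L^2$ bias estimate for a nonnegative zonal kernel depends only on the first Fourier coefficient of the kernel. We ask where else this happens. On every compact connected simple Lie group we show that, for symmetric nonnegative zonal kernels, the constant is determined by the minuscule representations and the quasi-minuscule one. A single coefficient suffices precisely for the adjoint groups, $\mathrm{Sp}(r)$, $\mathrm{SO}(2r)$ and five further groups. On the orientation spaces $\mathrm{SO}(3)/S$ with $S$ finite and nontrivial, it suffices precisely for tetrahedral, octahedral and icosahedral symmetry. Whenever one coefficient suffices and the Sobolev radius is small, we find the exact minimax risk among all nonnegative linear density estimators at every sample size. For cubic crystals the unique optimal kernel is a multiple of $(\sum x_{ij}^4-\mathrm{const})_+$. For the three polyhedral symmetries we also give the sharp asymptotic constant for every radius. Finally, whenever one coefficient suffices, the first eigenfunctions give a Hilbert space embedding of least distortion.

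*AMS subject classifications:* 62G07, 43A77, 41A36

*Keywords:* Nonnegative kernels, Minimax risk, Minuscule representations, Crystallographic texture analysis, Euclidean distortion

## 1. Introduction

Nonnegative kernels are the usual choice in density estimation when the estimate must itself be a density. One such case is the estimation of orientation density functions in texture analysis. There the data lie in a quotient $\mathrm{SO}(3)/S$ by the symmetry group $S$ of a crystal.

Hielscher [10, Theorem 18] proved that every nonnegative zonal kernel $\psi$ of integral one on $\mathrm{SO}(3)$ satisfies

$$\|f-f*\psi\|_2\le \tfrac12\bigl(1-\hat\psi(1)\bigr)\|\Delta f\|_2 . \tag{1}$$

Equality holds for the first eigenfunctions of $\Delta$. Thus one Fourier coefficient controls the bias at all frequencies, however wide the kernel is. A nontrivial crystal symmetry removes some or all of these eigenfunctions, and a cubic crystal has no harmonics of degree $1$, $2$ or $3$. This suggests the question of the present paper: *on which groups and orientation spaces does one coefficient control the bias, and what is the best nonnegative kernel there?*

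Let $M$ be such a space, with invariant probability measure $\lambda$, and let $X_1,\dots,X_N$ be independent with density $f$. A *nonnegative linear estimator* has the form

$$f_K^*(x)=\frac1N\sum_{i=1}^N K(X_i,x),\qquad 0\le K\in L^2(M\times M),\qquad \int K(y,x)\,\mathrm d\lambda(x)=1 .$$

No invariance of $K$ is assumed. We write $\mathrm{MISE}(f_K^*)=\mathbb E\|f-f_K^*\|_2^2$ and study

$$\mathcal R_N(B)=\inf_K\sup_{f\in\mathcal F_B}\mathrm{MISE}(f^*_K),\qquad \mathcal F_B=\Bigl\{f\ge0 \;\Big|\; \int f\,\mathrm d\lambda=1,\ \|\Delta f\|_2\le B\Bigr\}.$$

Inequality (1) descends from $1-\cos k\omega\le k^2(1-\cos\omega)$. Analogues are known for the sphere [17] and for Jacobi polynomials [2]. These are all results in rank one. For general compact Lie groups there are Jackson theorems with non-sharp constants [5,16], and we know of no sharp counterpart of (1) in higher rank or for crystal symmetries. The asymptotic optimality of the parabolic kernel in Euclidean space goes back to Hodges and Lehmann [12] and Epanechnikov [7], whose variational argument we adapt. See [8] for kernels on spheres. On $\mathrm{SO}(3)$, [10] gives the rate $N^{-4/7}$ for nonnegative zonal kernels, with different upper and lower constants. Liu and Qi [13] optimize the first coefficient among bandlimited nonnegative zonal kernels.

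Our results are the following. Theorem 3 reduces the bias constant on a compact simple Lie group to at most as many coefficients as the centre has elements. Theorem 4 shows that one coefficient suffices exactly for the groups with trivial centre and for

$$\mathrm{Sp}(r),\quad \mathrm{SO}(2r),\quad \mathrm{SU}(3),\quad \mathrm{SU}(6)/\{\pm1\},\quad \mathrm{HSpin}(12),\quad E_6,\quad E_7 .$$

Theorem 5 settles the question for all quotients $\mathrm{SO}(3)/S$. For the cubic group it gives the sharp estimate

$$\|f-f*\psi\|_2\le\frac1{24}\int\Bigl(3-\sum_{i,j}x_{ij}^4\Bigr)\psi(x)\,\mathrm d\lambda(x)\cdot\|\Delta f\|_2$$

for every symmetric, nonnegative, $S$-bi-invariant kernel $\psi$ of integral one.

On all spaces where one coefficient suffices, Theorem 7 determines $\mathcal R_N(B)$ and the unique optimal estimator exactly. It holds for all $N$ if $B$ is small, and for large $N$ if $B$ is below an explicit bound. Theorem 8 gives the sharp asymptotic risk for every $B$ on $\mathrm{SO}(3)$ and its polyhedral quotients. Theorem 9 shows that, where one coefficient suffices, the first eigenfunctions embed $M$ with least distortion.

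All optimality statements about estimators refer to nonnegative linear ones. For the other groups, and for cyclic and dihedral crystals, we do not determine the minimax kernel.

Section 2 contains the general results and Section 3 their consequences for crystals. Appendix A collects the underlying inequalities, and Appendix B holds the longer proofs.

## 2. Lower and upper bounds for nonnegative estimators

### 2.1. The bias of a nonnegative kernel

We treat two cases in parallel.

* **(a)** $M=G$ is a compact connected Lie group with simple Lie algebra and a bi-invariant metric.
* **(b)** $M=G/S$, where $G=\mathrm{SO}(3)$ is metrized by the rotation angle and $S\neq\{1\}$ is a finite subgroup. Functions on $M$ are regarded as right $S$-invariant functions on $G$.

Functions are real valued, and integrals are taken with respect to $\lambda$. We put $n=\dim M\ge3$ and let $\theta(x)$ be the distance in $M$ from $x$ to the base point. The letters $T,O,I$ denote the tetrahedral, octahedral and icosahedral rotation groups.

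In case (a), a *mode* is a function $\varphi_\tau=\operatorname{Re}\chi_\tau/\dim\tau$, where $\tau$ is a nontrivial irreducible representation. In case (b), let $\tau_\ell$ be the representation on the space $V_\ell$ of real spherical harmonics of degree $\ell\ge1$. A mode is then a function $\varphi(x)=\langle\tau_\ell(x)v,v\rangle$, where $v$ is a unit vector in the $S$-fixed subspace $V_\ell^S$.

Each mode satisfies $\Delta\varphi=-c_\varphi\varphi$ with $c_\varphi>0$. In case (b), $c_\varphi=\ell(\ell+1)$. We set

$$u_\varphi=(1-\varphi)/c_\varphi\ge0 .$$

The left translates of $\varphi$ span a space of finite dimension $D_\varphi\ge2$. By Schur orthogonality, any orthonormal basis of this space satisfies

$$\sum_{j=1}^{D_\varphi}e_j(x)e_j(y)=D_\varphi\,\varphi(y^{-1}x). \tag{2}$$

An *invariant kernel* is a function $0\le\psi\in L^2(G)$ with $\int\psi=1$ and $\psi(x^{-1})=\psi(x)$, which is zonal in case (a) and $S$-bi-invariant in case (b). The symmetrized nonnegative zonal kernels of [10] are examples. We write $f_\psi^*$ for the estimator with $K(y,x)=\psi(y^{-1}x)$.

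With $Kf(x)=\int f(y)K(y,x)\,\mathrm d\lambda(y)$, the decomposition into bias and variance reads

$$\mathrm{MISE}(f_K^*)=\|f-Kf\|_2^2+\frac1N\Bigl(\iint K(y,x)^2f(y)-\|Kf\|_2^2\Bigr). \tag{3}$$

**Lemma 1.** *Let $\psi$ be an invariant kernel. There are an orthonormal basis $1,e_1,e_2,\dots$ of $L^2(M)$ and modes $\varphi_j$ such that $\Delta e_j=-c_{\varphi_j}e_j$ and $e_j*\psi=t_je_j$, where $t_j=\int\psi\varphi_j$. Moreover,*

$$\sup_{\Delta f\ne0}\frac{\|f-f*\psi\|_2}{\|\Delta f\|_2}=\sup_\varphi\int\psi u_\varphi , \tag{4}$$

*and, with $q(t)=(1-t)^2-t^2/N$,*

$$\mathrm{MISE}(f_\psi^*)=\frac{\|\psi\|_2^2-1}{N}+\sum_{j}\langle f,e_j\rangle^2q(t_j). \tag{5}$$

*Proof.* In case (a), convolution with $\psi$ multiplies the matrix coefficients of $\tau$ by $\int\psi\varphi_\tau$. In case (b), let $v$ run through an orthonormal eigenbasis of the symmetric operator $\int\psi\,\tau_\ell$ on $V_\ell^S$, and let $w$ run through an orthonormal basis of $V_\ell$. Take the functions $\sqrt{2\ell+1}\,\langle\tau_\ell(\cdot)v,w\rangle$. For any other mode of degree $\ell$, the number $\int\psi\varphi$ is a convex combination of the eigenvalues. Now (4) and (5) follow from Parseval's identity and (3). □

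We call a mode $\varphi_*$ *dominant* if $u_\varphi\le u_{\varphi_*}$ on $M$ for every mode $\varphi$. An invariant kernel can be supported in any nonempty open set that shares its symmetries. Hence $\varphi_*$ is dominant if and only if the constant (4) equals $\int\psi u_{\varphi_*}$ for every invariant kernel. This is the precise form of our question.

**Lemma 2.** *(i) In case (a), and in case (b) with $S\in\{T,O,I\}$, every mode satisfies $u_\varphi=\theta^2/(2n)+\mathcal O(\theta^4)$ near the base point.*

*(ii) If $\varphi_*$ is dominant, then $c_\varphi>c_{\varphi_*}$ for all modes $\varphi\ne\varphi_*$, and $u_{\varphi_*}$ vanishes only at the base point.*

*Proof.* (i) The function $u_\varphi\circ\exp$ is even. Its Hessian at $0$ has trace $1$. It is invariant under the adjoint action of $G$, respectively $S$, and this action is irreducible.

(ii) The first claim follows from $\int u_\varphi=1/c_\varphi$. If $u_{\varphi_*}(x)=0$, then every mode equals $1$ at $x$. So $x$ fixes all the vectors used to define modes, and the Peter–Weyl theorem shows that $x$ is the base point. □

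### 2.2. Existence of dominant modes

In case (a), a nontrivial irreducible representation is *minuscule* if its weights form a single Weyl orbit. Each nontrivial character of the centre belongs to exactly one minuscule representation. The *quasi-minuscule* representation $\sigma$ is the one whose highest weight is the dominant short root. If all roots have the same length, $\sigma$ is the adjoint representation. See [4] for these facts and for the root data used below. We index $c$ and $u$ by representations, and for the trivial one we put $\varphi=1$ and $c=0$.

**Theorem 3.** *In case (a), let $\tau$ be a nontrivial irreducible representation. Let $\kappa$ be the trivial or minuscule representation with the same central character. Then $c_\kappa\le c_\tau$, and on all of $G$*

$$1-\varphi_\tau\le(1-\varphi_\kappa)+(c_\tau-c_\kappa)\,u_\sigma . \tag{6}$$

*Consequently, for every invariant kernel, the supremum on the right of (4) is attained at $\sigma$ or at a minuscule representation.*

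*Proof.* See Appendix B. □

For $\mathrm{SO}(3)$, inequality (6) is Lemma 16 of [10].

**Theorem 4.** *In case (a), a dominant mode exists if and only if $G$ has trivial centre or is isomorphic to one of the following groups.*

| $G$ | Dimension of the dominant representation |
|---|---|
| $\mathrm{Sp}(r)$, $r\ge1$ | $2r$ |
| $\mathrm{SO}(2r)$, $r\ge3$ | $2r$ |
| $\mathrm{SU}(3)$ | $3$ |
| $\mathrm{SU}(6)/\{\pm1\}$ | $15$ |
| the half-spin group $\mathrm{HSpin}(12)$ | $32$ |
| simply connected $E_6$ | $27$ |
| simply connected $E_7$ | $56$ |

*If the centre is trivial, the dominant mode is $\varphi_\sigma$. For the groups in the table it is minuscule.*

*Proof.* See Appendix B. □

**Theorem 5.** *In case (b), a dominant mode exists if and only if $S$ is $T$, $O$ or $I$. It is then the unique mode of degree $3$, $4$ or $6$, respectively. For cyclic and dihedral $S$, no finite set of modes has a pointwise maximum $\max u_\varphi$ that bounds all $u_\varphi$.*

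*Proof.* See Appendix B. □

### 2.3. Optimal kernel functions

Fix a mode $\varphi$ and abbreviate $c=c_\varphi$, $D=D_\varphi$ and $u=u_\varphi$. For $\rho>0$ define

$$\psi_\rho=a_\rho(\rho-u)_+,\qquad \frac1{a_\rho}=\int(\rho-u)_+,\qquad U_\rho=\int\psi_\rho u,\qquad t_\rho=1-cU_\rho .$$

Then $\psi_\rho$ is an invariant kernel. We choose $\rho$ so that

$$a_\rho=B^2\bigl(NU_\rho+t_\rho/c\bigr), \tag{7}$$

and we put

$$R=\frac{\|\psi_\rho\|_2^2-1}{N}+B^2\Bigl(U_\rho^2-\frac{t_\rho^2}{Nc^2}\Bigr). \tag{8}$$

**Lemma 6.** *Equation (7) has exactly one solution $\rho$. Let $K_0(y,x)=\psi_\rho(y^{-1}x)$. If $0<B\le c/\sqrt D$, then every nonnegative linear estimator satisfies*

$$\sup_{f\in\mathcal F_B}\mathrm{MISE}(f_K^*)\ge R+\frac1N\|K-K_0\|_2^2 .$$

*Proof.* As $\rho$ grows, $a_\rho$ decreases strictly and continuously from $\infty$ to $0$. The right side of (7) equals $B^2(N-(N-1)t_\rho)/c$. It is continuous and lies in $[B^2/c,\,2NB^2/c]$. So a solution exists.

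Put $\varepsilon=B^2/c^2$, and regard $\varphi$ and $u$ as functions of $y^{-1}x$. Define

$$J(K)=\frac{\|K\|_2^2-1}{N}+\varepsilon\,q\bigl(\langle K,\varphi\rangle\bigr),$$

so that $J(K_0)=R$. The function $q$ is convex, and (7) says that $N\varepsilon q'(t_\rho)=-2a_\rho/c$. Since $\langle 1,K-K_0\rangle=0$, we obtain

$$N\bigl(J(K)-R\bigr)\ge\|K-K_0\|_2^2+2\bigl\langle K_0+a_\rho(u-\rho),\,K-K_0\bigr\rangle\ge\|K-K_0\|_2^2 . \tag{9}$$

The last step holds because $K_0+a_\rho(u-\rho)=a_\rho(u-\rho)_+$ is nonnegative and vanishes where $K_0>0$. By (9), two solutions of (7) give the same kernel. They therefore give the same $a_\rho$, and so they coincide.

Now let $B\le c/\sqrt D$. The functions $e_j$ in (2) satisfy $|e_j|\le\sqrt D$, so the $2D$ functions $1\pm\sqrt\varepsilon\,e_j$ belong to $\mathcal F_B$. By (2), the mean of $\langle e_j,Ke_j\rangle$ over $j$ is $t=\langle K,\varphi\rangle$. The mean of (3) over the $2D$ densities is therefore

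$$\varepsilon-1-2\varepsilon t+\Bigl(1-\frac1N\Bigr)\Bigl(\|K1\|_2^2+\frac\varepsilon D\sum_j\|Ke_j\|_2^2\Bigr)+\frac{\|K\|_2^2}{N}.$$

By the Cauchy–Schwarz inequality, $\|K1\|_2\ge1$ and $D^{-1}\sum_j\|Ke_j\|_2^2\ge t^2$. So the mean is at least $J(K)$, and (9) completes the proof. □

For a dominant mode this lower bound is attained.

**Theorem 7.** *Suppose that $M$ has a dominant mode, and use it to define $c$, $D$, $\psi_\rho$ and $R$. There are $B_0>0$ and $N_0$, depending only on $M$, with the following property. If $0<B\le c/\sqrt D$, and if $B\le B_0$ or $N\ge N_0$, then*

$$\mathcal R_N(B)=R .$$

*The infimum is then attained by $f_{\psi_\rho}^*$ and, up to null sets, by no other nonnegative linear estimator.*

*For arbitrary $N\ge1$ and $0<B\le c/\sqrt D$, the maximal risk of $f^*_{\psi_\rho}$ exceeds $\mathcal R_N(B)$ by at most $1/(DN)$.*

*Proof.* See Appendix B. □

## 3. Application to crystallographic texture analysis

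We place $O$ as the group of signed permutation matrices of determinant one. Then $T$ is the subgroup whose permutations are even. For $I$, let $a_1,\dots,a_6$ be unit vectors along the fivefold axes. By Appendix A.2, the kernels of Theorem 7 are multiples of $(p(x)-\mathrm{const})_+$, with the following polynomials $p$.

| $S$ | $p(x)$ | $c$ | $D$ |
|---|---|---|---|
| $\{1\}$ | $\operatorname{Tr}x$ | $2$ | $9$ |
| $T$ | the permanent $\operatorname{per}x$ | $12$ | $7$ |
| $O$ | $\sum_{i,j}x_{ij}^4$ | $20$ | $9$ |
| $I$ | $\sum_{i,j}\langle a_i,xa_j\rangle^6$ | $42$ | $13$ |

These kernels already have the symmetry of the crystal, so no sum over symmetry elements is needed. Sharp textures have large $B$ and lie outside the range of Theorem 7. For them the same kernels are asymptotically optimal.

**Theorem 8.** *Let $M=\mathrm{SO}(3)/S$ with $S\in\{\{1\},T,O,I\}$, metrized by the rotation angle. For every $B>0$,*

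$$\lim_{N\to\infty}\mathcal R_N(B)\cdot(|S|N)^{4/7}=\frac{(1260\pi)^{4/7}}{84}\,B^{6/7}\approx1.35\,B^{6/7}.$$

*The limit is attained by the kernel $\psi_\rho$ of the dominant mode, with $\rho=b^2/6$ and $b^7=1260\pi/(B^2|S|N)$.*

*Proof.* Let $\varphi$ be any mode for which $u_\varphi$ vanishes only at the base point. The Riemannian volume of $M$ is $8\pi^2/|S|$. Lemma 2(i) and integration in normal coordinates give, as $\rho=b^2/6\to0$,

$$U_\rho\sim\frac{b^2}{14},\qquad \|\psi_\rho\|_2^2\sim\frac{60\pi}{7|S|b^3}.$$

The function $B^2b^4/196+60\pi/(7|S|Nb^3)$ is minimal at the stated $b$, where it has the stated value. For the dominant mode, (3) and (4) bound the risk by $B^2U_\rho^2+\|\psi_\rho\|_2^2/N$. This proves the upper bound.

For the lower bound, choose such a mode $\varphi$ with $c_\varphi/\sqrt{D_\varphi}\ge B$. If $S=\{1\}$, a character of large degree will do. Otherwise, only finitely many finite subgroups $S'$ properly contain $S$, and $\dim V_\ell^{S'}\sim2\ell/|S'|$, while $\dim V_\ell^{S}\sim2\ell/|S|$. So for large $\ell$ a generic $v\in V_\ell^S$ has stabilizer exactly $S$, and its mode will do.

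Lemma 6 now gives

$$\mathcal R_N(B)\ge B^2U_\rho^2+\|\psi_\rho\|_2^2/N-\mathcal O(1/N)$$

for some $\rho=\rho_N$. The left side tends to zero, which forces $\rho_N\to0$. The asymptotic formulas above then apply. □

This is the constant that the Euclidean calculation in [7] suggests. For comparison, the bound for the de la Vallée Poussin kernel in the proof of [10, Theorem 8] has the minimal constant $1.52$.

Dominance also answers a question about embeddings. Arnold, Jupp and Schaeben [1] embedded orientation spaces into tensor spaces. Hielscher and Lippert [11] enlarged this family and tuned its parameters to preserve distances globally. The *distortion* of an injective map $F$ into a Hilbert space is $\operatorname{Lip}(F)\operatorname{Lip}(F^{-1})$. The next proof is a form of the usual averaging argument, cf. [3,9].

**Theorem 9.** *Suppose that $M$ has a dominant mode, and let $e_1,\dots,e_D$ be its basis from (2). Then $\Phi=(e_1,\dots,e_D)$ has the least distortion among all maps from $M$ into Hilbert spaces. For $S=T,O,I$ this gives optimal embeddings of $\mathrm{SO}(3)/S$ in dimensions $7,9,13$.*

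*Proof.* Let $u$ belong to the dominant mode. By (2), we can rescale $\Phi$ so that $\|\Phi(x)-\Phi(y)\|^2=2n\,u(y^{-1}x)$. By Lemma 2(i), $\Phi$ then preserves the lengths of curves. Its distortion is thus $\sup\theta/\sqrt{2nu}$.

Let $F$ be $1$-Lipschitz with distortion $L$. Its coordinates $F_k$ satisfy $\sum_k|\nabla F_k|^2\le n$ almost everywhere. For any invariant kernel $\psi$, Lemma 1 and dominance give

$$\frac1{L^2}\int\psi\theta^2\le\iint\psi(z)\|F(xz)-F(x)\|^2=2\sum_k\langle F_k,F_k-F_k*\psi\rangle\le2n\int\psi u .$$

Since $\psi$ is arbitrary, $\theta^2\le2nL^2u$ everywhere. □

## Appendix A. Inequalities from harmonic analysis

### A.1. Weyl orbit sums

In case (a), let $\mathfrak t$ be the Lie algebra of a maximal torus, and let $r=\dim\mathfrak t$. Let $W$ be the Weyl group, $\Lambda$ the lattice of weights of $G$, $Q\subset\Lambda$ the root lattice, and $\beta$ a short root. For $\mu\in\Lambda$ and $H\in\mathfrak t$ put

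$$F_\mu(H)=1-\frac1{|W|}\sum_{w\in W}\cos\langle w\mu,H\rangle,\qquad g_\mu=\frac{F_\mu}{|\mu|^2}\quad(\mu\ne0).$$

The next proof starts from a subquadratic inequality of the kind used for flat tori in [9]. We sum it along a root string, whose two ends are exchanged by a reflection.

**Lemma 10.** *Let $\mu\in\Lambda$, and let $\varpi$ be the element of $\mu+Q$ that is zero or a dominant minuscule weight. Then $|\mu|\ge|\varpi|$ and*

$$F_\mu\le F_\varpi+\bigl(|\mu|^2-|\varpi|^2\bigr)g_\beta .$$

*Proof.* For a root $\alpha$ and $\nu\in\Lambda$,

$$F_{\nu+\alpha}+F_{\nu-\alpha}-2F_\nu=\frac2{|W|}\sum_w\cos\langle w\nu,H\rangle\bigl(1-\cos\langle w\alpha,H\rangle\bigr)\le2F_\alpha .$$

Suppose that $m=\langle\mu,\alpha^\vee\rangle\ge2$, and sum this inequality over $\nu=\mu-k\alpha$ for $k=1,\dots,m-1$. The left side telescopes. The reflection in $\alpha$ gives $F_{\mu-m\alpha}=F_\mu$ and $F_{\mu-(m-1)\alpha}=F_{\mu-\alpha}$. Hence

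$$F_\mu-F_{\mu-\alpha}\le(m-1)F_\alpha=\bigl(|\mu|^2-|\mu-\alpha|^2\bigr)g_\alpha . \tag{A.1}$$

First let $\mu$ be a long root. There is a short root $\alpha$ with $m=|\mu|^2/|\beta|^2$, and $\mu-\alpha$ is then a short root. So (A.1) gives $g_\mu\le g_\beta$. We may therefore replace $g_\alpha$ by $g_\beta$ in (A.1) for every root $\alpha$.

Now start from an arbitrary $\mu$ and apply (A.1) as long as possible. Each step lowers $|\mu|^2$ by at least $|\beta|^2$. The process ends at an element of $\mu+Q$ whose pairings with all coroots lie in $\{0,\pm1\}$. Such an element is conjugate to $\varpi$. Adding the inequalities proves the claim. □

**Lemma 11.** *Let $G$ be a group from the table in Theorem 4, and let $\varpi$ be a minuscule weight of $G$. Then $g_\beta\le g_\varpi$.*

*Proof.* We scale so that $|\beta|^2=2$. Each of these groups has only one minuscule representation up to duality, and duality does not change $F_\varpi$.

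*$\mathrm{SU}(m)$ with $m=2,3$.* Put $z=m^{-1}\sum_j\mathrm e^{\mathrm iH_j}$. Then $|\varpi|^2=(m-1)/m$ and

$$F_\beta=\frac m{m-1}(1-|z|^2)\le\frac{2m}{m-1}(1-\operatorname{Re}z)=2g_\varpi .$$

This includes $\mathrm{Sp}(1)=\mathrm{SU}(2)$.

*$\mathrm{Sp}(r)$ with $r\ge2$, and $\mathrm{SO}(2r)$.* Here $|\varpi|^2=1$. The function $F_\beta$ is the mean over $i<j$ of

$$1-\cos H_i\cos H_j\le(1-\cos H_i)+(1-\cos H_j).$$

Hence $F_\beta\le2F_\varpi$.

*$\mathrm{SU}(6)/\{\pm1\}$.* Here $|\varpi|^2=4/3$. The function $1-F_\varpi$ is the mean of $\cos(H_i+H_j)$ over $i\ne j$, and $1-F_\beta$ is the mean of $\cos(H_i-H_j)$. Expanding both gives

$$30(3F_\varpi-2F_\beta)=6\sum_j\cos^2H_j-\Bigl(\sum_j\cos H_j\Bigr)^2+5\Bigl(\sum_j\sin H_j\Bigr)^2\ge0 .$$

*$\mathrm{HSpin}(12)$.* Here $|\varpi|^2=3/2$. Put $y_j=\cos H_j$, and let $\mathsf e_k$ be the elementary symmetric polynomials in six variables. Then $1-F_\beta=\mathsf e_2(y)/15$. By the inequality of arithmetic and geometric means,

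$$\begin{aligned}1-F_\varpi&=\prod_j\cos\frac{H_j}2\pm\prod_j\sin\frac{H_j}2\le\frac18\Bigl(\prod_j\sqrt{1+y_j}+\prod_j\sqrt{1-y_j}\Bigr)\\&\le\frac{\mathsf e_3(1+y)+\mathsf e_3(1-y)}{160}=\frac14+\frac{\mathsf e_2(y)}{20}.\end{aligned}$$

This says that $F_\varpi\ge\frac34F_\beta$.

*$E_6$ and $E_7$.* Here $|\varpi|^2=4/3$ and $3/2$, respectively. Take two roots whose sum is a root. The pairings of $\varpi$ with these three roots cannot all be $\pm1$, so $\varpi$ is orthogonal to some root $\alpha$. The roots orthogonal to $\alpha$ span $\alpha^\perp$ and form a system of type $\mathsf A_5$, respectively $\mathsf D_6$. The vector $\varpi$ is conjugate to a minuscule weight of this subsystem. Its length identifies it with the weight in one of the two preceding cases. Apply that case to the projection of $wH$ onto $\alpha^\perp$, and average over $w\in W$. □

### A.2. Polyhedral harmonics

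The series $\sum_{\ell\ge0}\dim V_\ell^S\,z^\ell$ for $S=T,O,I$ are [15]

$$\frac{1+z^6}{(1-z^3)(1-z^4)},\qquad\frac{1+z^9}{(1-z^4)(1-z^6)},\qquad\frac{1+z^{15}}{(1-z^6)(1-z^{10})}. \tag{A.2}$$

Thus the only modes of degree below $6$ for $T$ are one of degree $3$ and one of degree $4$. The only modes of degree below $8$ for $O$ are one of degree $4$ and one of degree $6$. The only mode of degree below $10$ for $I$ has degree $6$. The modes of degree $4$ for $T$ and $O$ coincide.

Write $s_k=\sum_{i,j}x_{ij}^k$. The tetrahedral harmonic $\xi_1\xi_2\xi_3$ has the mode $\varphi_3=\operatorname{per}x$. By the addition theorem, the octahedral modes of degree $\ell=4,6$ are multiples of $\sum_{i,j}P_\ell(x_{ij})$, where $P_\ell$ is the Legendre polynomial. Normalizing at the identity gives

$$\varphi_4=\frac{5s_4-9}{6},\qquad \varphi_6=\frac{77s_6-105s_4+90}{6}.$$

Therefore

$$u_3=\frac{1-\operatorname{per}x}{12},\qquad u_4=\frac{3-s_4}{24},\qquad u_6=\frac{15s_4-11s_6-12}{36}. \tag{A.3}$$

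Likewise, the first icosahedral mode is a positive multiple of $\sum_{i,j}P_6(\langle a_i,xa_j\rangle)$. This sum is positive at the identity because $P_6(1/\sqrt5)>0$. The powers below the sixth contribute constants, by (A.2).

**Lemma 12.** *The functions in (A.3) satisfy $u_3\ge u_4\ge u_6$ on $\mathrm{SO}(3)$.*

*Proof.* The matrix $P=(x_{ij}^2)$ is doubly stochastic. Newton's identities, applied to its rows, give

$$u_4-u_6=\frac{11}{72}(3-3s_4+2s_6)=\frac{11}{12}\sum_i x_{i1}^2x_{i2}^2x_{i3}^2\ge0 .$$

The first row of $x$ is the cross product of the other two. With indices modulo $3$, this gives

$$\operatorname{per}x=\sum_j\bigl(x_{2,j+1}^2x_{3,j+2}^2-x_{2,j+2}^2x_{3,j+1}^2\bigr)=\det P .$$

For the last equality, add the second and third rows of $P$ to the first. The singular values of $P$ are $1,\sigma_1,\sigma_2$, so

$$s_4=1+\sigma_1^2+\sigma_2^2\ge1+2\det P .$$

Hence $24(u_3-u_4)=s_4-1-2\operatorname{per}x\ge0$. □

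**Lemma 13.** *If $S=T$ and $\theta(x)>80^\circ$, then $\operatorname{per}x<0$. If $S=O$ and $\theta(x)>60^\circ$, then $s_4\le2$. If $S=I$, then $\theta(x)<45^\circ$ for all $x$.*

*Proof.* We use $1+2\cos\theta(x)=\max_{s\in S}\operatorname{Tr}(xs)$.

Let $S=T$ and $\operatorname{per}x\ge0$. Since $\operatorname{per}x+\det x\ge1$, some even permutation $\nu$ has $\prod_ix_{i\nu(i)}\ge1/6$. The signs of these three entries have product one. So some $s\in T$ satisfies

$$\operatorname{Tr}(xs)=\sum_i|x_{i\nu(i)}|\ge3\cdot6^{-1/3}>3/2 .$$

Thus $\cos\theta>1/4$ and $\theta<80^\circ$.

Let $S=O$ and $s_4>2$. We argue as in Marcus and Ree [14]. By Birkhoff's theorem, $P$ is a convex combination of permutation matrices. So some permutation $\nu$ has $\sum_ix_{i\nu(i)}^2\ge s_4$. Hence $\operatorname{Tr}(xs)>2$ for a signed permutation matrix $s$. An orthogonal matrix of determinant $-1$ has trace at most $1$, so $s\in O$. Thus $\theta<60^\circ$.

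The unit quaternions over $I$ are the vertices of the $600$-cell [6]. Its cells are regular spherical tetrahedra with edge $36^\circ$. Their circumradius gives

$$\cos^2(\theta/2)\ge\frac{1+3\cos36^\circ}{4}>\cos^2 22.5^\circ . \qquad\square$$

## Appendix B. Proofs of Section 2

**Proof of Theorem 3.** Let $\mathbb E_\tau$ denote the mean over the weights $\mu$ of $\tau$, counted with multiplicity. Then

$$1-\varphi_\tau(\exp H)=\mathbb E_\tau F_\mu(H),\qquad \mathbb E_\tau|\mu|^2=\frac rn\,c_\tau .$$

The second identity follows from Lemma 2(i) by summing over an orthonormal basis of $\mathfrak t$.

If the nonzero weights of $\tau$ form a single orbit $W\mu$, these identities give

$$u_\tau(\exp H)=\frac rn\,g_\mu(H). \tag{B.1}$$

This applies to the minuscule representations, and to $\sigma$ with $\mu=\beta$.

All weights of $\tau$ lie in $\varpi+Q$, where $\varpi$ is the highest weight of $\kappa$. Moreover, $F_\varpi=1-\varphi_\kappa$ and $|\varpi|^2=rc_\kappa/n$. Averaging Lemma 10 over the weights of $\tau$ gives $c_\kappa\le c_\tau$ and proves (6) on the maximal torus. Since (6) is an inequality between class functions, it holds on $G$.

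Dividing by $c_\tau$ bounds $u_\tau$ by a fixed convex combination of $u_\kappa$ and $u_\sigma$. If $\kappa$ is trivial, the bound is $u_\sigma$ alone. This proves the last assertion. □

**Proof of Theorem 4.** If the centre is trivial, there is no minuscule representation, and $\varphi_\sigma$ is dominant by Theorem 3. For the groups in the table, combine Theorem 3, (B.1) and Lemma 11.

Conversely, suppose that the centre is nontrivial and that a dominant mode exists. By Theorem 3 it belongs to $\sigma$ or to a minuscule representation. By Lemma 2(ii) that representation is faithful. So it is minuscule, with highest weight $\varpi$, say.

By (B.1), we have $g_\varpi\ge g_\nu$ for $\nu=\beta$ and for every minuscule weight $\nu\in\Lambda$. The mean of $g_\nu$ over the torus is $|\nu|^{-2}$. If $|\varpi|=|\nu|$, then $F_\varpi=F_\nu$, which forces $\nu\in\pm W\varpi$. Thus, for these $\nu$,

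$$|\varpi|<|\nu|\quad\text{unless }\nu\in\pm W\varpi . \tag{B.2}$$

We now go through the types in their standard coordinates.

*Type $\mathsf A$.* Write $G=\mathrm{SU}(kp)/\mathbb Z_k$ with $p\ge2$. The minuscule weights are $\varpi_{jk}$ for $1\le j<p$, with $|\varpi_{jk}|^2=kj(p-j)/p$. By (B.2) we may take $\varpi=\varpi_k$.

If $p\ge4$, evaluate at the scalar matrix $\mathrm e^{2\pi\mathrm i/(kp)}$. There

$$\frac{F_{\varpi_{2k}}}{F_{\varpi_k}}=4\cos^2\frac\pi p\ge2>\frac{2(p-2)}{p-1}=\frac{|\varpi_{2k}|^2}{|\varpi_k|^2},$$

which contradicts dominance. So $p\le3$. The condition $|\varpi|^2<|\beta|^2=2$ now leaves

$$\mathrm{SU}(2),\quad \mathrm{SU}(4)/\mathbb Z_2\cong\mathrm{SO}(6),\quad \mathrm{SU}(6)/\mathbb Z_3,\quad \mathrm{SU}(3),\quad \mathrm{SU}(6)/\mathbb Z_2 .$$

To exclude $\mathrm{SU}(6)/\mathbb Z_3$, take the diagonal matrix with the eigenvalues $\mathrm e^{\pm\mathrm i\pi/3}$, each three times. Its trace is $3$. Its trace on the third exterior power is the coefficient of $z^3$ in $(1+z+z^2)^3$, which is $7$. Hence $g_\varpi=13/30<9/20=g_\beta$.

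*Type $\mathsf B_r$, $r\ge3$.* Here $G=\mathrm{Spin}(2r+1)$, $|\varpi|^2=r/4$ and $|\beta|^2=1$. So (B.2) forces $r=3$. But at $H=(\pi,\pi,\pi)$ we have $g_\varpi=4/3<2=g_\beta$.

*Type $\mathsf D_r$, $r\ge4$.* For $\mathrm{Spin}(2r)$ the vector representation is not faithful, and the half-spin weights are no shorter than its weights. This contradicts (B.2). For a half-spin group, $r$ is even and $r/4<2$. So $r=4$, where the group is isomorphic to $\mathrm{SO}(8)$, or $r=6$. The only other group of this type with nontrivial centre is $\mathrm{SO}(2r)$.

In the remaining types, the groups with nontrivial centre are $\mathrm{Sp}(r)$ and the simply connected $E_6$ and $E_7$. All of them appear in the table. □

**Proof of Theorem 5.** Let $R_{\xi,\omega}$ be the rotation about $\xi$ by the angle $\omega$. Decomposing $v$ under these rotations shows that a mode of degree $\ell$ satisfies

$$\varphi(R_{\xi,\omega})=\sum_{m=0}^\ell p_m\cos m\omega,\qquad p_m=p_m(\xi)\ge0,\qquad\sum_mp_m=1 . \tag{B.3}$$

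*Cyclic and dihedral groups.* Let $S$ be in standard position, with a principal axis $e_3$ of order $k$. By (B.3), every mode of degree $\ell$ satisfies

$$u_\varphi(R_{e_3,\omega})\le\frac{\ell}{\ell+1}\cdot\frac{\omega^2}2 .$$

For each multiple $\ell$ of $k$, the harmonic $\operatorname{Re}(\xi_1+\mathrm i\xi_2)^\ell$ is fixed by $S$, and its mode attains this bound up to $\mathcal O(\omega^4)$. Since $\ell/(\ell+1)$ is strictly increasing, no finite set of modes bounds all the others.

*Polyhedral groups.* Let $\varphi_*$ be the mode of lowest degree $\ell_*$, and put $u_*=u_{\varphi_*}$. By (A.2) and Lemma 12, it remains to compare $u_*$ with the modes of degree at least $\ell_1$. We use the following numbers.

| $S$ | $\ell_*$ | $\ell_1$ | $\mu=\ell_1(\ell_1+1)/3$ | $k$ |
|---|---|---|---|---|
| $T$ | $3$ | $6$ | $14$ | $3$ |
| $O$ | $4$ | $8$ | $24$ | $4$ |
| $I$ | $6$ | $10$ | $110/3$ | $5$ |

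Modes are $S$-bi-invariant, so we may assume $x=R_{\xi,\theta}$ with $\theta=\theta(x)>0$. By Lemma 2(i), the weights in (B.3) satisfy $\sum_mp_mm^2=c_\varphi/3$. Define

$$h(s)=\frac{1-\cos(\theta\sqrt s)}{s},\qquad\bar h(s)=\frac{1-\cos\min(\theta\sqrt s,\pi)}{s}.$$

The function $s\bar h(s)$ is concave, vanishes at $0$, and is at least $sh(s)$. In particular, $\bar h$ is decreasing. Jensen's inequality gives, for every mode of degree at least $\ell_1$,

$$3u_\varphi(x)\le\bar h(c_\varphi/3)\le\bar h(\mu)\le2/\mu . \tag{B.4}$$

For $\varphi_*$, the numbers $p_m^*=3p_mm^2/c_{\varphi_*}$ sum to one, and $3u_*(x)=\sum_{m\ge1}p_m^*h(m^2)$. We claim that

$$\sum_mp_m^*m^2\le k^2 .$$

For $T$ and $O$ this holds because $k=\ell_*$. For $I$, the function $\xi\mapsto\sum_mp_mm^4=\|\mathrm d\tau_6(\xi)^2v\|^2$ is an $I$-invariant quartic form. By (A.2) it is constant on the sphere. On a fivefold axis only $m=0$ and $m=5$ occur. So $\sum_m p_m^*m^2=25$ for every $\xi$, and the claim holds.

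The product formula

$$h(s)=\frac{\theta^2}2\prod_{j\ge1}\Bigl(1-\frac{\theta^2s}{4\pi^2j^2}\Bigr)^2$$

shows that $h$ is decreasing and convex on $[0,4\pi^2/\theta^2]$, because each factor is nonnegative, decreasing and convex there. If $k\theta\le4\pi/3$, then $\ell_*\theta<2\pi$, and Jensen's inequality gives $3u_*(x)\ge h(k^2)$. There are now three ranges of $\theta$.

* If $k\theta\le\pi$, then $3u_*(x)\ge h(k^2)=\bar h(k^2)\ge\bar h(\mu)$.
* If $\pi<k\theta\le4\pi/3$, then $3u_*(x)\ge3/(2k^2)$. The values $1/6$, $3/32$, $3/50$ exceed the corresponding values $1/7$, $1/12$, $3/55$ of $2/\mu$.
* If $k\theta>4\pi/3$, then $\theta$ exceeds $80^\circ$, $60^\circ$, $48^\circ$, respectively. By Lemma 13 this does not occur for $I$. By the same lemma and (A.3), we have $3u_*(x)>1/4$ for $T$ and $3u_*(x)\ge1/8$ for $O$. Both bounds exceed $2/\mu$.

In each range, (B.4) gives $u_\varphi(x)\le u_*(x)$. □

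**Proof of Theorem 7.** Let $u$ belong to the dominant mode $\varphi_*$, and put $\bar\rho=\min(\rho,1)$. The letters $\gamma$ and $C$ denote positive constants that depend only on $M$ and may change from line to line.

By Theorem 5, both parts of Lemma 2 apply. So $u$ is comparable to $\theta^2$ on $M$, and $\lambda\{u<\rho\}$ is comparable to $\bar\rho^{\,n/2}$.

*Step 1: a uniform gap.* We show that for all $\rho>0$ and all modes $\varphi\ne\varphi_*$,

$$\int\psi_\rho\,(u-u_\varphi)\ge\gamma\bar\rho^{\,2}. \tag{B.5}$$

The function $\delta=u-u_\varphi$ is nonnegative. Since $\Delta u_\varphi=1-c_\varphi u_\varphi$, it solves

$$(\Delta+c_\varphi)\delta=(c_\varphi-c)\,u .$$

Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Put $\eta=\chi(u/\bar\rho)$ and $A=\{u\le\bar\rho/2\}$. Since $|\nabla u|^2\le Cu$, we have $|\Delta\eta|\le C/\bar\rho$. Also $\int\eta u\ge\gamma\bar\rho^{\,1+n/2}$. Testing the equation against $\eta$ gives

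$$(c_\varphi-c)\,\gamma\bar\rho^{\,1+n/2}\le\int\delta\,(\Delta\eta+c_\varphi\eta)\le\frac{C+c_\varphi}{\bar\rho}\int_A\delta .$$

The spectrum is discrete and $c_\varphi>c$, so $(c_\varphi-c)/(C+c_\varphi)\ge\gamma$. Therefore $\int_A\delta\ge\gamma\bar\rho^{\,2+n/2}$. On $A$ we have

$$\psi_\rho\ge\frac{a_\rho\rho}{2}\ge\frac1{2\lambda\{u<\rho\}}\ge\gamma\bar\rho^{-n/2}.$$

This proves (B.5).

*Step 2: the term of order $1/N$.* The kernel $\psi_\rho$ is a nondecreasing function of $\varphi_*$ with Lipschitz constant $a_\rho/c$. The number $t_\rho$ is its covariance with $\varphi_*$, and $\|\varphi_*\|_2^2=1/D$ by (2). Hence

$$0\le t_\rho\le\min\bigl(1,\ a_\rho/(cD)\bigr).$$

For $\rho\le1$ we also have $1/a_\rho\le C\rho^{1+n/2}$. Together these bounds give $t_\rho^2/a_\rho\le C\bar\rho^{\,1+n/2}$ for all $\rho>0$.

Now let $\rho$ solve (7), with $B\le c/\sqrt D$. Then $B^2t_\rho/c\le a_\rho/D^2\le a_\rho/2$. So (7) gives $1/N\le2B^2U_\rho/a_\rho$, and therefore

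$$\frac{t_\rho^2}{Nc^2}\le CB^2U_\rho\,\bar\rho^{\,1+n/2}. \tag{B.6}$$

*Step 3: the least favourable frequency.* Apply Lemma 1 to $\psi_\rho$, and put $U_j=\int\psi_\rho u_{\varphi_j}\in[0,U_\rho]$. For $\varphi_j\neq\varphi_*$, (B.5) gives

$$U_\rho^2-U_j^2\ge U_\rho(U_\rho-U_j)\ge\gamma U_\rho\bar\rho^{\,2}.$$

Fix the constants in this inequality and in (B.6), and suppose that

$$CB^2\bar\rho^{\,n/2-1}\le\gamma . \tag{B.7}$$

Then, for every $j$ with $\varphi_j\ne\varphi_*$,

$$\frac{q(t_j)}{c_{\varphi_j}^2}\le U_j^2\le U_\rho^2-\frac{t_\rho^2}{Nc^2}=\frac{q(t_\rho)}{c^2}.$$

In particular $q(t_\rho)\ge0$. For $\varphi_j=\varphi_*$ we have $t_j=t_\rho$. Every $f\in\mathcal F_B$ satisfies $\sum_jc_{\varphi_j}^2\langle f,e_j\rangle^2\le B^2$, so (5) gives $\mathrm{MISE}(f^*_{\psi_\rho})\le R$. Lemma 6 then yields both minimaxity and uniqueness.

*Step 4: the range of parameters.* Since $n\ge3$ and $B\le c/\sqrt D$, condition (B.7) holds if $B\le B_0$ or $\rho\le\rho_0$, for suitable constants $B_0>0$ and $0<\rho_0\le1$. If $B>B_0$ and $\rho>\rho_0$, then (7) and (B.5) give

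$$a_{\rho_0}\ge a_\rho\ge B_0^2NU_\rho\ge\gamma B_0^2\rho_0^2N .$$

This is impossible once $N$ exceeds a constant $N_0$.

Finally, without assuming (B.7), dominance and (5) bound the maximal risk by

$$\frac{\|\psi_\rho\|_2^2-1}{N}+B^2U_\rho^2=R+\frac{B^2t_\rho^2}{Nc^2}\le R+\frac1{DN}.$$

Together with Lemma 6, this proves the last assertion. □

## References

[1] R. Arnold, P.E. Jupp, H. Schaeben, Statistics of ambiguous rotations, J. Multivariate Anal. 165 (2018) 73–85.

[2] H. Bavinck, Approximation processes for Fourier–Jacobi expansions, Appl. Anal. 5 (1976) 293–312.

[3] B. Blum-Smith, H. Derksen, D.G. Mixon, Y. Qaddura, B. Vose, Estimating the Euclidean distortion of an orbit space, arXiv:2506.04425, 2025.

[4] N. Bourbaki, Lie Groups and Lie Algebras, Chapters 4–6 and 7–9, Springer, Berlin, 2002 and 2005.

[5] D.I. Cartwright, K. Kucharski, Jackson's theorem for compact connected Lie groups, J. Approx. Theory 55 (1988) 352–359.

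[6] H.S.M. Coxeter, Regular Polytopes, third ed., Dover, New York, 1973.

[7] V.A. Epanechnikov, Non-parametric estimation of a multivariate probability density, Theory Probab. Appl. 14 (1969) 153–158.

[8] P. Hall, G.S. Watson, J. Cabrera, Kernel density estimation with spherical data, Biometrika 74 (1987) 751–762.

[9] A. Heimendahl, M. Lücke, F. Vallentin, M.C. Zimmermann, arXiv:2210.11952, 2022 (on least distortion Euclidean embeddings of flat tori).

[10] R. Hielscher, Kernel density estimation on the rotation group and its application to crystallographic texture analysis, J. Multivariate Anal. 119 (2013) 119–143.

[11] R. Hielscher, L. Lippert, Locally isometric embeddings of quotients of the rotation group modulo finite symmetries, J. Multivariate Anal. 185 (2021) 104764.

[12] J.L. Hodges, E.L. Lehmann, The efficiency of some nonparametric competitors of the t-test, Ann. Math. Statist. 27 (1956) 324–335.

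[13] S. Liu, Y. Qi, Structure-preserving spectral dynamic programming on compact Lie groups, arXiv:2607.20854, 2026.

[14] M. Marcus, R. Ree, Diagonals of doubly stochastic matrices, Quart. J. Math. 10 (1959) 296–302.

[15] B. Meyer, On the symmetries of spherical harmonics, Canad. J. Math. 6 (1954) 135–157.

[16] D.L. Ragozin, Polynomial approximation on compact manifolds and homogeneous spaces, Trans. Amer. Math. Soc. 150 (1970) 41–53.

[17] M. Wehrens, Legendre-Transformationsmethoden und Approximation von Funktionen auf der Einheitskugel im $\mathbb R^3$, Dissertation, RWTH Aachen, 1980.
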